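# Every Local Minimum Value Determines the Induced Model for Almost All Targets

Claude

*Autonomous unpublished manuscript*

**Kawaguchi, Huang, and Kaelbling (2019) showed that a local minimum of a nonconvex training objective is globally optimal for a convex model that it induces, the perturbable gradient basis model. By construction, this model depends on the architecture, the parameter vector, and a perturbation radius. This article proves that, outside a set of targets of codimension one, it depends only on the loss value. For such targets, perturbation adds nothing to the gradient basis at any local minimum, and the induced model is the smallest one among all networks with the same training outputs. We also give the sharp Hausdorff dimension of the set of targets for which perturbation adds a prescribed number of dimensions, and a version for approximate local minima. The results on exact minima need no nondegeneracy condition and include nondifferentiable points. As a consequence, for almost all targets, every local minimum of a residual network of the type studied by Shamir (2018) is strictly better than every linear predictor, unless its residual features are linear on the training set.**

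## 1 Introduction

One way to understand a nonconvex model is to find a convex problem that each of its local minima solves. Kawaguchi, Huang, and Kaelbling (2019) found such a problem under mild assumptions. A critical point is optimal over the span of the partial derivatives of the model, called the gradient basis. A local minimum is also optimal over the partial derivatives taken at all nearby parameters with the same training outputs, called the perturbable gradient basis. The second span can be much larger than the first, and their results for residual and deep linear networks exploit the difference.

This article asks how large the difference is at an actual local minimum, and what the induced model really depends on. Many parameter vectors, in many architectures, produce the same training outputs, and their gradient bases can be very different. One might therefore expect that a redundant parameterization gives a local minimum a richer induced model. We show that this almost never happens. With $N$ scalar targets and $d$ parameters, the contributions are as follows:

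- For a piecewise $C^r$ model, the targets for which perturbation adds $g$ dimensions at some local minimum have Hausdorff dimension at most $N-g+d/r$. This bound is sharp.
- For piecewise smooth models and almost all targets, the induced model at a local minimum is contained in the induced model of every network with the same training outputs. Two local minima with the same loss value have the same induced model, even in different architectures.
- A probability bound extends the first result to approximate minima and small eigenvalues of the tangent kernel.
- Known guarantees of the form "no worse than a fixed basis" become strict, with one explicit exception.

These statements concern all local minima simultaneously, including nonisolated ones and those where the Jacobian loses rank. The first two fail for second-order critical points.

The closest earlier results are of three kinds. Cooper (2021) used Sard's theorem to show that, for generic targets, the Jacobian has full rank at minima of zero loss. Drusvyatskiy, Ioffe, and Lewis (2016) proved that generic semialgebraic problems have active manifolds at their critical points. For semialgebraic models, this suggests another route to the qualitative equality of the two spans, but their stratification methods do not apply to general $C^r$ models. Hu and Ye (2025) and Ribot, Alexandr, and Seigal (2026) used dimension counts to keep the solutions of generic problems away from particular submodels. Our proofs instead combine the Sard theorem of Federer (1969) with a cocoercivity inequality in the spirit of Baillon and Haddad (1977).

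## 2 Preliminaries

This section fixes the setting and defines the two induced models.

**2.1 Problem Description.** Fix inputs $x_1,\dots,x_m$ and weights $\lambda_1,\dots,\lambda_m>0$. For targets $y_i\in\mathbb R^{d_y}$, the objective is

$$L(\theta)=\sum_{i=1}^m\lambda_i\,\ell(f(x_i;\theta),y_i),\qquad\theta\in\mathbb R^d .$$

Let $N=md_y$. The hypothesis $f$ enters only through the output map $F(\theta)=(f(x_i;\theta))_{i=1}^m\in\mathbb R^N$, so we call any continuous map $F:\mathbb R^d\to\mathbb R^N$ a *model*. We call $\mathbf y=(\lambda_iy_i)_{i=1}^m\in\mathbb R^N$ the *target*.

**2.2 Notation.** We write $B(\theta,\epsilon)$ and $\bar B(\theta,\epsilon)$ for open and closed Euclidean balls, $\partial F$ for the Jacobian, $\mathcal H^s$ for Hausdorff measure, and $\dim_H$ for Hausdorff dimension. A set of targets is *negligible* if its Hausdorff dimension is at most $N-1$. Negligible sets have Lebesgue measure zero, and countable unions of them are negligible.

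A vector $v\in\mathbb R^N$ is a *velocity* at $\theta$ if there is a $C^1$ curve $\gamma$ with $\gamma(0)=\theta$ and

$$F(\gamma(t))=F(\theta)+tv+O(t^2)\quad\text{as } t\to0\text{ from both sides}.$$

The two induced models are the linear spaces

$$T(\theta)=\operatorname{span}\{\text{velocities at }\theta\},\qquad \tilde T_\epsilon(\theta)=\sum_{\vartheta\in\bar B(\theta,\epsilon):\ F(\vartheta)=F(\theta)}T(\vartheta).$$

If $F$ is $C^2$ near $\theta$, then $T(\theta)$ is the range of $\partial F(\theta)$. For small $\epsilon$, the two spaces are then the output spaces of the gradient basis model and the perturbable gradient basis model of Kawaguchi et al. (2019). Velocities extend these definitions to nondifferentiable points.

A radius $\epsilon\ge0$ is *admissible* for a local minimum $\theta$ if $\theta$ minimizes $L$ on $B(\theta,\epsilon')$ for some $\epsilon'>\epsilon$. Whenever $\tilde T_\epsilon(\theta)$ appears at a local minimum, $\epsilon$ is an arbitrary admissible radius.

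## 3 Induced Models at Local Minima

Our starting point is the following result.

**Proposition 1** *(Kawaguchi et al., 2019). Let the loss be convex and differentiable in its first argument, and let $F(\theta)$ lie in the range of $\partial F(\theta)$ at every differentiable point. Let $\theta$ be a local minimum near which $F$ is differentiable. Then for all small $\epsilon$, the output $F(\theta)$ minimizes the loss over the perturbable gradient basis model.*

**3.1 Assumptions.** The first assumption is in force throughout, except in section 4.3.

**Assumption 1** (Canonical Loss). We have $\ell(q,y)=\psi(q)-y^\top q+c(y)$ with $\psi\in C^2(\mathbb R^{d_y})$.

This covers half the squared loss, the Poisson loss, and cross-entropy with soft labels and one logit fixed at zero. Up to a term independent of $\theta$, the objective is

$$L_{\mathbf y}(\theta)=\Psi(F(\theta))-\mathbf y^\top F(\theta),\qquad \Psi(q)=\sum_i\lambda_i\psi(q_i).$$

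**Assumption 2** (Piecewise $C^r$ Model). The space $\mathbb R^d$ is a countable union of $C^r$ submanifolds, called pieces, on each of which the restriction of $F$ is $C^r$. Here $r\ge2$. If $r=\infty$, we call $F$ *piecewise smooth*.

Consider a network composed of analytic maps, maxima, and continuous activations that agree with analytic functions on finitely many closed intervals covering $\mathbb R$. This allows ReLU, GELU, sigmoid, pooling, and softmax attention. Such a network is piecewise smooth by induction over the layers, since the zero set of an analytic function on an analytic manifold is a countable union of analytic submanifolds. Along any line, its output has a convergent power series on each side of a given point. Hence, for these networks, $T(\theta)$ is the range of $\partial F(\theta)$ at every differentiable point.

**3.2 Theory for the Gain from Perturbation.** The first theorem says that a local minimum with a large induced model almost never has its output in a small set. It does not use assumption 2. All proofs are in the appendix.

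**Theorem 1.** *Let $A\subseteq\mathbb R^N$ satisfy $\mathcal H^s(A)=0$ with $s>0$, and let $1\le j\le N$. Then the set of targets for which some local minimum $\theta$ satisfies*

$$F(\theta)\in A\quad\text{and}\quad\dim\tilde T_\epsilon(\theta)\ge j$$

*has $\mathcal H^{N-j+s}$ measure zero.*

For $1\le g\le N$, let $E_g$ be the set of targets for which some local minimum satisfies $\dim\tilde T_\epsilon(\theta)\ge\dim T(\theta)+g$.

**Theorem 2.** *If $F$ is piecewise $C^r$ with $2\le r<\infty$, then*

$$\mathcal H^{N-g+d/r}(E_g)=0 .$$

*In particular, if $r\ge d$, then for almost every target, $\tilde T_\epsilon(\theta)=T(\theta)$ at every local minimum. If $F$ is piecewise smooth, then $\dim_HE_g\le N-g$.*

Both the exponent and the threshold $r\ge d$ are optimal.

**Theorem 3.** *Let $\Psi(q)=\frac12\|q\|^2$, $2\le r<\infty$, and $1\le g\le\min\{d,N\}$. Then*

$$\sup_{F\in C^r(\mathbb R^d,\mathbb R^N)}\dim_HE_g=\min\{N,\ N-g+d/r\}.$$

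*If $gr<d$, there is a $C^r$ model for which $E_g$ has nonempty interior.*

*3.2.1 Geometric View.* Write the target as $\nabla\Psi(q)$ plus a residual, where $q=F(\theta)$. Suppose that $\dim T(\theta)=k$ and $\dim\tilde T_\epsilon(\theta)=k+g$. For a smooth model, Sard's theorem leaves $q$ at most $k$ degrees of freedom. The residual is orthogonal to $\tilde T_\epsilon(\theta)$, so it has $N-k-g$. The total is $N-g$.

This count alone is not a proof. The space $\tilde T_\epsilon(\theta)$ depends on $\theta$ as well as on $q$, and it need not vary continuously. Its orthogonal complement could turn and sweep out additional targets. Minimality prevents this: lemma 1 shows that the target cannot move along $\tilde T_\epsilon(\theta)$ without moving the optimal output proportionally.

*3.2.2 Examples.* Both examples use $\Psi(q)=\frac12\|q\|^2$.

**Example 1: A Deep Linear Network.** Let $f(x;\theta)=a_1a_2w^\top x$, with inputs that span $\mathbb R^g$. Let $\Phi\subseteq\mathbb R^N$ be the $g$-dimensional space of linear outputs. At the origin, $T=\{0\}$, while $\tilde T_\epsilon=\Phi$ for every $\epsilon>0$. The origin is a minimum whenever $\mathbf y\perp\Phi$, so the bound $N-g$ is attained. The origin is a second-order critical point for every target, so theorem 2 does not extend to such points.

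**Example 2: Rank Loss at a Minimum.** Let $F(a,b)=(a+b,ab)$, whose image is $\{q:q_2\le q_1^2/4\}$. For every target in the open complement of this set, the global minima satisfy $a=b$. There the Jacobian has rank one instead of two. Thus, theorem 2 does not follow from any claim that minima are typically regular points.

**3.3 Theory for Local Minimum Values.** We now compare $F$ with a second model $F':\mathbb R^{d'}\to\mathbb R^N$, which may equal $F$. Its objective $L'$ uses the same loss and target, and its gradient basis model is $T'$. The following is the main result.

**Theorem 4.** *Let $F$ and $F'$ be piecewise smooth. For every target outside a negligible set, every local minimum $\theta$ of $L$ has the following properties:*

1. *$\tilde T_\epsilon(\theta)=T(\theta)$.*
2. *$T(\theta)\subseteq T'(\theta')$ for every $\theta'$ with $F'(\theta')=F(\theta)$.*
3. *If $\theta'$ is a local minimum of $L'$ with $L'(\theta')=L(\theta)$, then $F'(\theta')=F(\theta)$ and $T'(\theta')=T(\theta)$.*

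One negligible set serves for any countable family of models, such as all ReLU architectures of all widths and depths.

In part 2, $\theta'$ need not be a critical point. Taking $F'=F$ gives

$$\tilde T_\epsilon(\theta)=\bigcap_{\vartheta\in\mathbb R^d:\ F(\vartheta)=F(\theta)}T(\vartheta).$$

The perturbable model was defined as a sum over nearby equivalent parameters, but it equals the intersection over all of them.

Part 3 is a converse to proposition 1. There, the induced model determines the local minimum value. Here, the value determines the induced model. For the squared loss and $F'$ the identity map, part 3 recovers full Jacobian rank at minima of zero loss.

**3.4 Theory for Approximate Local Minima.** Ranks and exact minima are unstable, so we also give a version with tolerances. Let $F$ be $C^2$, let $K(\theta)=\partial F(\theta)\partial F(\theta)^\top$ be the tangent kernel, and let $\mu_j(\cdot)$ denote the $j$th largest eigenvalue.

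Let the coordinates of $\mathbf y$ be independent, with compactly supported densities bounded by $1/\tau$. Fix $0<\rho\le R_0$. Choose $\beta>0$ such that $\|\nabla^2L_{\mathbf y}\|\le\beta$ and $\|\nabla L_{\mathbf y}\|\le\beta\rho$ on $\bar B(0,R_0+4\rho)$ for all $\mathbf y$ in the support.

For $\|\theta\|\le R_0$, let $L^*$ be the minimum of $L_{\mathbf y}$ on $\bar B(\theta,4\rho)$. We call $\theta$ a *$\delta$-minimum* if $L_{\mathbf y}(\theta)\le L^*+\delta^2$. A *perturbed kernel* of $\theta$ is a finite average $\tilde K=\frac1n\sum_{a=1}^nK(\theta_a)$ in which

$$\|\theta_a-\theta\|\le\rho,\qquad\|F(\theta_a)-F(\theta)\|\le\delta,\qquad L_{\mathbf y}(\theta_a)\le L^*+\delta^2 .$$

**Theorem 5.** *Let $A\subseteq\mathbb R^N$ be covered by $n_A$ closed balls of radius $\delta$. Let $\kappa>0$ and $1\le j\le N$. The probability that some $\delta$-minimum has its output in $A$ and has a perturbed kernel with $\mu_j(\tilde K)\ge\kappa$ is at most*

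$$n_A\left(\frac{3R_0}{\rho}\right)^{d}\binom Nj\left[\left(1+\frac{12\beta Nj}{\kappa}\right)\frac\delta\tau\right]^{j}.$$

**Corollary 1.** *Let $F$ be $C^r$ with $2\le r<\infty$. Fix $\kappa>0$, $k\ge0$, and $g\ge1$ with $k+g\le N$. As $\delta\to0$, the probability that some $\delta$-minimum has $\mu_{k+1}(K(\theta))\le\delta^2$ and a perturbed kernel with $\mu_{k+g}(\tilde K)\ge\kappa$ is $O(\delta^{g-d/r})$.*

For smooth models, the exponent can be taken arbitrarily close to $g$. It cannot exceed $g$, because in example 1 the event occurs with $k=0$ and a fixed $\kappa>0$ whenever $\mathbf y$ is within $\delta$ of $\Phi^\perp$.

## 4 Applications to Deep Neural Networks

The applications come from choosing the second model in theorem 4. The simplest choice is a model with a fixed basis.

**Corollary 2.** *Let $F$ be piecewise smooth, and let $\Phi\subseteq\mathbb R^N$ be a linear subspace. For every target outside a negligible set, the following holds. If a local minimum $\theta$ has the same loss as a minimizer of the loss over $\Phi$, then $\tilde T_\epsilon(\theta)=\Phi$.*

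Thus, any guarantee that a local minimum is no worse than the best model with a fixed basis is strict, unless the network induces exactly the span of that basis.

**4.1 Example: ResNets.** Consider

$$f(x;\theta)=W(x+Rz(x;u)),\qquad\theta=(W,R,u),\tag{4.1}$$

where $W\in\mathbb R^{d_y\times d_x}$, $R\in\mathbb R^{d_x\times d_z}$, and $z$ is a residual function of arbitrary depth. Let $L^{\rm lin}(W')$ be the loss of the linear predictor $x\mapsto W'x$.

*4.1.1 Background.* Shamir (2018) proved that for $d_y=1$, local minima are no worse than linear predictors. Kawaguchi and Bengio (2019) strengthened this as follows, and Kawaguchi et al. (2019) enlarged the comparison class further.

**Proposition 2** *(Kawaguchi & Bengio, 2019). Let the loss be convex and differentiable, and let $d_y\le\min\{d_x,d_z\}$. At every local minimum of the model in equation 4.1, $L(\theta)$ equals the infimum of the loss over linear predictors with features $(x,z(x;u))$.*

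This gives a strict improvement only if the trained features are correlated with the residual of the best linear predictor. Since $u$ is fitted to the same targets, that condition cannot simply be declared generic.

Indeed, it can fail at a critical point for every target. Take the squared loss with equal weights, $d_x=d_y=d_z=1$, and three distinct inputs forming a vector $X\in\mathbb R^3$. Let $(z(x_i;u))_i=e_1\cos u+e_2\sin u$, where $e_1,e_2$ is a basis of $X^\perp$. Choose $W$ by least squares, $R=0$, and $u$ so that the feature is orthogonal to the residual. This point is critical and ties with the best linear predictor, although its feature is nonlinear.

*4.1.2 Result.* At local minima, the correlation condition can be removed.

**Theorem 6.** *Let $f$ be given by equation 4.1, with $d_y\le d_x$ and $u\mapsto(z(x_i;u))_i$ piecewise smooth. Let $\psi$ be convex. For every target outside a negligible set, every local minimum satisfies exactly one of the following:*

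1. *There is a matrix $B$ with $z(x_i;u)=Bx_i$ for all $i$.*
2. *$L(\theta)<L^{\rm lin}(W')$ for every $W'\in\mathbb R^{d_y\times d_x}$.*

There is no restriction on the number of parameters in $u$, and the minimum may be a nondifferentiable point.

**4.2 Example: Subnetworks and Learned Representations.**

*4.2.1 Background.* Shahverdi, Marchetti, and Kohn (2026) showed that subnetworks of polynomial networks contain critical points for an open set of targets. Whether they contain local minima is more delicate. Ribot et al. (2026) ruled this out in function space for inactive units in several families of networks. In parameter space, duplicated units can give local minima (Fukumizu & Amari, 2000). Grill, Kohn, and Marchetti (2026) showed that, in a monomial network of width two, proportional units do so for an open set of targets, while zero outgoing weights do not.

*4.2.2 Result.* The following necessary condition holds for every architecture and every smooth constraint on its weights.

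**Corollary 3.** *Let $F$ be piecewise smooth, and let $\Sigma\subseteq\mathbb R^d$ be a smooth submanifold on which $F$ is smooth. For every target outside a negligible set, at every local minimum $\theta$ of $L$ that lies in $\Sigma$, the space $\tilde T_\epsilon(\theta)$ equals the range of the differential of $F|_\Sigma$ at $\theta$.*

To illustrate, take one hidden layer with a smooth activation $\sigma$ and scalar output. Suppose a unit has outgoing weight zero. Its incoming weights $w$ can then be perturbed freely, so all nearby features $\sigma(w^\top x)$ must already lie in the gradient span of the pruned network. Suppose instead that a unit with a nonzero outgoing weight is duplicated. Redistributing that weight between the two copies creates no new features, so it creates no obstruction. This accounts for the contrast above.

The next consequence limits what a learned representation can hide.

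**Corollary 4.** *Let $f(x;\theta)=Wh(x;u)$ with $\theta=(W,u)$, and fix a countable family of piecewise smooth models. For every target outside a negligible set, if a member of the family with $p$ parameters can reproduce the training outputs of a local minimum $\theta$, then*

$$d_y\cdot\operatorname{rank}\,[h(x_i;u)]_{i=1}^m\le\dim\tilde T_\epsilon(\theta)\le p .$$

**4.3 Example: Discrete Labels.** Class labels are not generic, but the sample weights can take their role.

**Corollary 5.** *Let $d_y=1$, and fix arbitrary labels. Suppose that each $\ell(\cdot,y_i)$ is smooth with nowhere vanishing derivative, as for the logistic loss. Then the conclusions of theorem 4 hold for all weight vectors $\lambda\in\mathbb R^m_{>0}$ outside a set of Hausdorff dimension at most $m-1$.*

## 5 Conclusion

For almost all targets, the perturbable gradient basis at a local minimum spans the same space as the ordinary gradient basis. That space is minimal among all parameterizations of the same outputs, and it is determined by the loss value. Proposition 1 therefore acts mainly as a test of minimality: for a typical target, a critical point at which arbitrarily small perturbations produce new features is not a local minimum.

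The results have three limitations. They concern outputs on the training set and objectives without a penalty on the parameters. Structured targets, such as the noiseless outputs of a small network, may lie in the exceptional set. Finally, the constants in theorem 5 are exponential in the dimensions.

## Appendix: Proofs of Theoretical Results

We use three published results.

- **(F)** If a $C^r$ map from an open subset of $\mathbb R^n$ has rank at most $k<n$ on a set, then the image of that set has $\mathcal H^{k+(n-k)/r}$ measure zero (Federer, 1969, theorem 3.4.3).
- **(AK)** A finite concave function on $\mathbb R^N$ is differentiable outside a set of Hausdorff dimension at most $N-1$ (Anderson & Klee, 1952).
- **(Y)** Let $F:\mathbb R^d\to\mathbb R^N$ be $C^r$. Its values at those points of a fixed ball where the $(k+1)$th singular value of $\partial F$ is at most $\delta$ can be covered by $O(\delta^{-k-d/r})$ balls of radius $\delta$ (Yomdin, 1983; Yomdin & Comte, 2004).

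By using countably many charts, (F) applies on manifolds. If $k\ge n$, the whole image has dimension at most $k$. Hence, for a smooth map on a manifold, the image of the points of rank at most $k$ always has Hausdorff dimension at most $k$. A *rational ball* is an open ball with rational center and radius.

**A.1 Proof of Theorem 1.** We first show that a velocity forces the optimal output to respond to the target.

**Lemma 1.** *Let $\theta$ minimize $L_{\mathbf y}$ on an open set $U$, and let $q=F(\theta)$. Let $v$ be a unit velocity at a point of $U$ with output $q$. Then $(\nabla\Psi(q)-\mathbf y)^\top v=0$. Moreover, there is $C>0$ such that, whenever $\|h\|\le1$ and $\theta'$ minimizes $L_{\mathbf y+h}$ on $U$,*

$$(v^\top h)^2\le C\,h^\top(F(\theta')-q).\tag{A.1}$$

**Proof of Lemma 1.** Let $\gamma$ be a curve with velocity $v$. Since $\Psi$ is $C^2$,

$$L_{\mathbf y}(\gamma(t))=L_{\mathbf y}(\theta)+t\,(\nabla\Psi(q)-\mathbf y)^\top v+O(t^2).$$

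The linear term vanishes by minimality. So there is $c>0$ such that, for $|t|\le1/c$,

$$\gamma(t)\in U,\qquad\|F(\gamma(t))-q-tv\|\le ct^2,\qquad L_{\mathbf y}(\gamma(t))\le L_{\mathbf y}(\theta)+ct^2 .$$

Let $q'=F(\theta')$. Using $L_{\mathbf y+h}=L_{\mathbf y}-h^\top F$ and the minimality of $\theta'$ and then of $\theta$,

$$L_{\mathbf y}(\gamma(t))-h^\top F(\gamma(t))\ \ge\ L_{\mathbf y}(\theta')-h^\top q'\ \ge\ L_{\mathbf y}(\theta)-h^\top q'.$$

Therefore, $h^\top(q'-q)\ge t\,v^\top h-2ct^2$. Choosing $t=v^\top h/(4c)$ gives equation A.1 with $C=8c$. □

**Proof of Theorem 1.** For each target $\mathbf y$ in the set under consideration, choose a local minimum $\theta$ and an admissible $\epsilon$ as in the statement. Put $q(\mathbf y)=F(\theta)\in A$. Choose a rational ball $U\supseteq\bar B(\theta,\epsilon)$ on which $\theta$ minimizes $L_{\mathbf y}$.

There are linearly independent unit velocities $v_1,\dots,v_j$ at points of $U$ with output $q(\mathbf y)$. Choose a set $I$ of $j$ coordinates on which they remain independent. Then $h\mapsto(v_1^\top h,\dots,v_j^\top h,h_{I^c})$ is injective. Hence, there is an integer $C$ for which equation A.1 holds for every $v_a$ and

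$$\|h\|\le C\max_a|v_a^\top h|+C\|h_{I^c}\|\qquad\text{for all }h\in\mathbb R^N.$$

Group the targets by $(U,I,C)$ and by the cells of a countable partition of $\mathbb R^N$ into sets of diameter at most one. There are countably many groups.

Let $\mathbf y$ and $\mathbf y+h$ belong to one group, and let $\Delta=\|q(\mathbf y+h)-q(\mathbf y)\|$. Applying the two inequalities attached to $\mathbf y$ gives

$$\|h\|\le C\sqrt{C\|h\|\Delta}+C\|h_{I^c}\|\le\tfrac12\|h\|+\tfrac12C^3\Delta+C\|h_{I^c}\| .$$

Thus, $\|h\|\le C^3\Delta+2C\|h_{I^c}\|$. On each group, the map $\mathbf y\mapsto(q(\mathbf y),\mathbf y_{I^c})$ is therefore injective with a Lipschitz inverse. Each group is a Lipschitz image of a subset of $A\times\mathbb R^{N-j}$.

It remains to check that this product is $\mathcal H^{s+N-j}$-null. Cover $A$ by sets of diameters at most $\delta_i\in(0,1)$, with $\sum_i\delta_i^s$ arbitrarily small. For each $i$, cover a unit cube of $\mathbb R^{N-j}$ by at most $(2/\delta_i)^{N-j}$ cubes of side $\delta_i$. The resulting product cover has $(s+N-j)$-dimensional sum at most a constant times $\sum_i\delta_i^s$. □

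**A.2 Proof of Theorem 2.** Let $A_k=\{F(\theta):\dim T(\theta)\le k\}$. If $\theta$ lies in a piece $M$, then $C^2$ curves in $M$ show that the range of the differential of $F|_M$ at $\theta$ is contained in $T(\theta)$. Applying (F) on each piece gives $\mathcal H^{k+d/r}(A_k)=0$.

A target in $E_g$ has, for some $0\le k\le N-g$, a local minimum with $F(\theta)\in A_k$ and $\dim\tilde T_\epsilon(\theta)\ge k+g$. Theorem 1 with $s=k+d/r$ and $j=k+g$ proves the first claim. Taking $g=1$ proves the second, and letting $r\to\infty$ proves the third. □

**A.3 Proof of Theorem 3.** The upper bound is theorem 2. For the lower bound, we adapt the classical Cantor set constructions of maps with many critical values (Whitney, 1935; Federer, 1969). We add regular points that accumulate at each critical point within its level set.

Let $\mathcal D=\{0,\dots,2^d-1\}^g$. Choose $0<a<2^{-g}$ and $0<b\le2^{-d}$ with $b<a^r$. Divide $Q=[0,1]^d$ into $2^{gd}$ equal cubic cells, indexed by $c\in\mathcal D$. Let $S_c$ be the homothety of ratio $a$ that maps $Q$ onto a cube concentric with cell $c$. The cubes $S_c(Q)$ are disjoint and lie in the interior of $Q$. Choose a closed ball $B_0$ in the interior of $Q$ that misses all of them.

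Choose a smooth map $\varphi:\mathbb R^d\to\mathbb R^g$, supported in the interior of $Q$, with two properties:

- It equals the constant $bc$ near each $S_c(Q)$.
- On $B_0$, it is affine of rank $g$, and the image of the interior of $B_0$ contains $[0,1]^g$.

For a word $w=c_1\cdots c_k$, let $S_w=S_{c_1}\circ\dots\circ S_{c_k}$. Define

$$F_0=\sum_{k\ge0}b^k\sum_{|w|=k}\varphi\circ S_w^{-1}.$$

For each $k$, the terms have disjoint supports, and their sum has $C^r$ norm $O((b/a^r)^k)$. Hence, $F_0$ is $C^r$.

Given an infinite word $c_1c_2\cdots$, let $\theta$ be the common point of the cubes $S_{c_1\cdots c_k}(Q)$. Near $\theta$, the level $k$ sum is the constant $b^{k+1}c_{k+1}$. Therefore,

$$\partial F_0(\theta)=0,\qquad F_0(\theta)=\sum_{k\ge1}b^kc_k .$$

These values form a self-similar set $\mathcal K\subseteq[0,1]^g$ that satisfies the open set condition. Its dimension is $gd/\log_2(1/b)$ (Falconer, 2014), and $\mathcal K=[0,1]^g$ when $b=2^{-d}$.

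For $w=c_1\cdots c_k$, on $S_w(B_0)$ we have

$$F_0=\sum_{i=1}^kb^ic_i+b^k\,\varphi\circ S_w^{-1}.$$

Since $F_0(\theta)\in\sum_{i\le k}b^ic_i+b^k[0,1]^g$, there is a point in $S_w(B_0)$ with value $F_0(\theta)$ and Jacobian rank $g$. These points converge to $\theta$ as $k\to\infty$.

Set $F=(F_0,0):\mathbb R^d\to\mathbb R^N$. The point $\theta$ is a global minimum for every target in $\{F_0(\theta)\}\times\mathbb R^{N-g}$. It has $T(\theta)=\{0\}$ and $\dim\tilde T_\epsilon(\theta)=g$ for every $\epsilon>0$. Thus, $E_g\supseteq\mathcal K\times\mathbb R^{N-g}$, a set of dimension at least $\dim_H\mathcal K+N-g$.

If $gr<d$, we can take $b=2^{-d}$, and then $E_g$ has nonempty interior. Otherwise, let $b$ increase to $2^{-gr}$, so that $\dim_H\mathcal K\to d/r$. □

**A.4 Proof of Theorem 4.** We need a version of Sard's theorem for the outputs shared by two models.

**Lemma 2.** *Let $F$ and $F'$ be piecewise smooth. The set $A_k'$ of points $q=F(\theta)=F'(\theta')$ with $\dim(T(\theta)\cap T'(\theta'))\le k$ for some such pair $(\theta,\theta')$ has Hausdorff dimension at most $k$.*

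**Proof of Lemma 2.** Fix pieces $M$ and $M'$, and define $G(\theta,\theta')=F(\theta)-F'(\theta')$ on $M\times M'$. Let $Z_n$ be the set of zeros of $G$ at which its differential has rank $n$.

Each point of $Z_n$ has a neighborhood $O$ on which some $n$ components of $G$ have independent differentials. Their common zero set $Y\subseteq O$ is a smooth manifold containing $Z_n\cap O$. At each point of $Z_n\cap O$, the tangent space of $Y$ contains the kernel of the differential of $G$ and has the same dimension. So these two spaces are equal.

Consider the smooth map $(\theta,\theta')\mapsto F(\theta)$ on $Y$. At points of $Z_n\cap O$, the range of its differential is the intersection of the ranges of the differentials of $F|_M$ and $F'|_{M'}$. This is contained in $T(\theta)\cap T'(\theta')$. By (F), the contribution of $Z_n\cap O$ to $A_k'$ has dimension at most $k$. Countably many choices of $M$, $M'$, $n$, and $O$ cover all pairs. □

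**Proof of Theorem 4.** Part 1 is theorem 2 with $g=1$.

For part 2, apply theorem 1 to $A_k'$ with $j=k+1$ and every $s>k$, for each $k<N$. Outside a negligible set of targets, every local minimum with $F(\theta)\in A_k'$ has $\dim\tilde T_\epsilon(\theta)\le k$. This is also trivially true for $k=N$. Given $\theta'$ with $F'(\theta')=F(\theta)$, take $k=\dim(T(\theta)\cap T'(\theta'))$. Then $\dim T(\theta)\le k$, which means that $T(\theta)\subseteq T'(\theta')$.

For part 3, fix rational balls $U\subset\mathbb R^d$ and $U'\subset\mathbb R^{d'}$, and let

$$V(\mathbf y)=\min\Big\{\inf_UL_{\mathbf y},\ \inf_{U'}L'_{\mathbf y}\Big\}.$$

This function is finite by continuity of the models, and it is concave as an infimum of affine functions. By (AK), outside one negligible set, $V$ is differentiable for all choices of $U$ and $U'$.

Let $\theta$ and $\theta'$ be local minima with equal values, and choose $U\ni\theta$ and $U'\ni\theta'$ on which they are minimizers. The affine functions $\mathbf w\mapsto L_{\mathbf w}(\theta)$ and $\mathbf w\mapsto L'_{\mathbf w}(\theta')$ lie above $V$ and touch it at $\mathbf y$. Their gradients therefore agree, so $F(\theta)=F'(\theta')$. Part 2, applied in both directions, gives $T(\theta)=T'(\theta')$. □

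**A.5 Proofs of Theorem 5 and Corollary 1.** First, suppose that $\mu_j(\tilde K)\ge\kappa$. Then $\tilde K\succeq\kappa PP^\top$ for an $N\times j$ matrix $P$ with orthonormal columns. Choose a set $I$ of $j$ rows that maximizes $|\det P_I|$. By Cramer's rule, the entries of $PP_I^{-1}$ have absolute value at most one. Hence, $\|P_I^{-1}\|=\|PP_I^{-1}\|\le\sqrt{Nj}$, and the principal submatrix on $I$ satisfies

$$\mu_j(\tilde K_{II})\ge\kappa/(Nj).\tag{A.2}$$

Choose a $\rho$-net in $\bar B(0,R_0)$ with at most $(3R_0/\rho)^d$ points. Fix a net point $\theta_0$, one of the balls covering $A$, and a set $I$. Let $\mathcal E$ be the set of targets in the support that have a $\delta$-minimum $\theta$ such that:

- $\theta\in\bar B(\theta_0,\rho)$;
- $F(\theta)$ lies in the chosen ball;
- some perturbed kernel of $\theta$ satisfies equation A.2.

For each number $n$ of averaged kernels, these are closed conditions on a compact set. Thus, $\mathcal E$ is a countable union of compact sets and is measurable. The sets $\mathcal E$ cover the event in the theorem.

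Let $\mathbf y,\mathbf y+h\in\mathcal E$, with corresponding $\delta$-minima $\theta$ and $\theta'$. Let $\theta_a$ be the points defining the perturbed kernel $\tilde K$ of $\theta$. Put $U=\bar B(\theta_0,3\rho)$, which lies in both $\bar B(\theta,4\rho)$ and $\bar B(\theta',4\rho)$. Then $\theta_a$ minimizes $L_{\mathbf y}$ on $U$ up to $\delta^2$, and $\theta'$ does the same for $L_{\mathbf y+h}$. Also, $\|F(\theta')-F(\theta_a)\|\le3\delta$. It follows that

$$L_{\mathbf y+h}(\theta_a)-\min_UL_{\mathbf y+h}\le L_{\mathbf y}(\theta_a)-L_{\mathbf y}(\theta')+h^\top(F(\theta')-F(\theta_a))+\delta^2\le2\delta^2+3\delta\|h\|.$$

For either objective, a gradient step of size $1/\beta$ from $\theta_a$ has length at most $\rho$ and stays in $U$. It lowers the objective by at least the squared gradient norm divided by $2\beta$. Therefore,

$$\|\nabla L_{\mathbf y}(\theta_a)\|^2\le2\beta\delta^2,\qquad\|\nabla L_{\mathbf y+h}(\theta_a)\|^2\le2\beta(2\delta^2+3\delta\|h\|).$$

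The difference of these gradients is $\partial F(\theta_a)^\top h$. Averaging over $a$ gives

$$h^\top\tilde Kh\le12\beta\delta(\delta+\|h\|).$$

If $h_{I^c}=0$, then equation A.2 yields $\|h\|^2\le\Gamma\delta(\delta+\|h\|)$ with $\Gamma=12\beta Nj/\kappa$. Hence, $\|h\|\le(1+\Gamma)\delta$. Every slice of $\mathcal E$ with $\mathbf y_{I^c}$ fixed thus lies in a $j$-dimensional cube of side $(1+\Gamma)\delta$. By Fubini's theorem, $\mathcal E$ has probability at most $((1+\Gamma)\delta/\tau)^j$. A union bound proves theorem 5.

For corollary 1, take $j=k+g$ and $A=\{F(\theta):\|\theta\|\le R_0,\ \mu_{k+1}(K(\theta))\le\delta^2\}$. By (Y), we may take $n_A=O(\delta^{-k-d/r})$. □

**A.6 Proof of Corollary 2.** Apply parts 1 and 3 of theorem 4, with $F'$ a linear map onto $\Phi$. Then $T'(\theta')=\Phi$ for every $\theta'$. □

**A.7 Proof of Theorem 6.** Let $X=[x_i]_{i=1}^m$ and $Z=[z(x_i;u)]_{i=1}^m$, so that $F(\theta)=W(X+RZ)$. Let $\theta$ be a local minimum, and let $\epsilon>0$ be admissible. We first use the perturbation of Kawaguchi and Bengio (2019) and Kawaguchi et al. (2019) to show that

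$$\tilde T_\epsilon(\theta)\supseteq\{AX+BZ:A\in\mathbb R^{d_y\times d_x},\ B\in\mathbb R^{d_y\times d_z}\}.\tag{A.3}$$

Varying $W$ or $R$ shows that $A(X+RZ)$ and $WDZ$ are velocities for all matrices $A$ and $D$. If $W$ has rank $d_y$, these span the right-hand side of equation A.3.

Otherwise, $\operatorname{rank}W<d_x$, so there is a unit vector $a$ with $Wa=0$. Replacing $R$ by $R+ab^\top$, with $\|b\|\le\epsilon$, preserves the output. Subtracting the velocities at the two points shows that $Aab^\top Z\in\tilde T_\epsilon(\theta)$. These matrices span all matrices $BZ$, and equation A.3 follows.

By lemma 1, $\nabla\Psi(F(\theta))-\mathbf y$ is orthogonal to $\tilde T_\epsilon(\theta)$. This space contains both $F(\theta)$ and every $W'X$. Convexity then gives $L(\theta)\le L^{\rm lin}(W')$ for all $W'$.

If equality holds for some $W'$, that $W'$ minimizes $L^{\rm lin}$. Outside a negligible set of targets, corollary 2 gives $\tilde T_\epsilon(\theta)=\{AX:A\in\mathbb R^{d_y\times d_x}\}$. By equation A.3, every row of $Z$ lies in the row space of $X$, which is alternative 1. Conversely, under alternative 1, $F(\theta)$ is the output of a linear predictor, so alternative 2 fails. □

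**A.8 Proofs of Corollaries 3 to 5.** For corollary 3, cover $\Sigma$ by countably many smooth parameterizations $\chi:\mathbb R^{\dim\Sigma}\to\Sigma$. Parts 1 and 2 of theorem 4, with $F'=F\circ\chi$, show that $\tilde T_\epsilon(\theta)$ is contained in the range of the differential of $F|_\Sigma$. Smooth curves in $\Sigma$ give the reverse inclusion.

For corollary 4, varying $W$ shows that $T(\theta)$ contains $A[h(x_i;u)]_{i=1}^m$ for every matrix $A$. This proves the first inequality. The second is trivial if $p\ge N$. Otherwise, the image of a piecewise smooth model with $p$ parameters has Hausdorff dimension at most $p$. Apply theorem 1 to this image with $j=p+1$ and every $s>p$, and take the union over the family.

For corollary 5, let $\phi(q)=-(\ell(q_i,y_i))_{i=1}^m$. This is a diffeomorphism from $\mathbb R^m$ onto an open set, and $L=-\lambda^\top\phi\circ F$. So theorem 4 applies to the models $\phi\circ F$ and $\phi\circ F'$, with $\Psi=0$ and target $\lambda$. Composition with $\phi$ preserves equality of outputs. It multiplies all velocities at points with output $q$ by the same invertible matrix $\partial\phi(q)$. The three conclusions therefore transfer to $F$ and $F'$. □
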